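# Likelihood-Free Schrödinger–Föllmer Sampling at a Fixed Sample Size: A Parking Law and Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood-free Schrödinger–Föllmer sampler estimates its drift from $m$ new simulations at every time step. We ask which distribution it produces when the step size vanishes and $m$ stays fixed. For a Gaussian prior conditioned on an arbitrary Borel set, we compute the total variation error exactly. In every dimension it depends only on $m$ and the prior mass $\mathcal Z$ of the set. It equals the proportion of parked cars that arrive after time $\mathcal Z$ in random sequential parking with cars of length $m+1$, and its asymptotics are governed by Rényi's parking constant. For general simulator weights with an $r$th moment and a logarithmic moment, we prove the dimension-free rate $m^{-(1-1/r)}$, up to a logarithm, with no regularity assumption on the target. This exponent is optimal for every $r\in(1,\infty]$. In particular, for weights of finite variance, the sampler can need quadratically more simulations per step than importance resampling needs in total.

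## 1. Introduction

In many Bayesian problems the likelihood can be simulated but not evaluated. The posterior density of the parameter $x\in\mathbb R^d$ then takes the form

$$
\pi(x)=\frac{\pi_0(x)L(x)}{\mathcal Z},\qquad L(x)=\mathbb E_{\xi\mid x}[\psi(x,\xi)],\tag{1.1}
$$

with a prior density $\pi_0$, a simulator output $\xi\sim p(\cdot\mid x)$, and a weight $\psi\ge0$. The basic example is rejection-based approximate Bayesian computation (ABC), in which $\psi$ is one when the simulated data are close to the observations and zero otherwise.

Schrödinger–Föllmer sampling (SFS) [2] runs a diffusion that starts at the origin and has law $\pi$ at time one. Ren, He and Ouyang [1] adapted it to (1.1) by estimating the drift with a self-normalized average of $m$ fresh simulations per step. Their error bound assumes a strongly log-concave target and a mean-square drift error that is uniform in the state. They point out that the second assumption fails in their Gaussian benchmark. Even for constant weights, the bound contains $\sqrt{d\log(1/h)/m}$, where $h$ is the step size, so it gives no information as $h\to0$ with $m$ fixed.

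In that limit the sampler uses infinitely many simulations. The noise in the drift averages out, but its bias remains. The simplest question about the limit is the following. *If the prior is Gaussian and a draw is accepted exactly when it lies in a set $A$, with what probability does the sampler end in $A$?* One would expect the answer to depend on the shape of $A$ and on the dimension. It depends on neither.

Earlier bounds for SFS with a Monte Carlo drift require smooth targets. The Wasserstein bounds in [2]–[5] have a Monte Carlo term of order $m^{-1/2}$. The closest result to ours is that of Wang and Zhang [6], who obtain total variation error $O(dh|\log h|+d/m)$ for a gradient-based estimator. They assume that the density relative to the Gaussian is bounded below and is Lipschitz together with three derivatives. Kaneko and Nakano [7] allow densities that vanish at a boundary. They use the exact drift, and the Fisher information in their bound is infinite for a density with a jump. Finite-sample bias has also been studied for reward guidance of generative diffusions [8]. We know of no earlier exact error formula for SFS, and of no lower bound in terms of moments of the weights.

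For a single round of importance sampling, the law of the weights is known to control the error without any geometric assumption [9], [10]. We obtain results of this kind for the whole diffusion. The main ones are the following.

- **Small-step limit.** For every target, the scheme converges to a diffusion whose terminal law we call $\pi_m$. Theorem 4.1 gives a discretization bound that is independent of the target and polylogarithmic in $m$.

- **Parking law.** For $L=\mathbf 1_A$, Theorem 4.2 identifies the total variation distance from $\pi_m$ to $\pi$ with a function from one-dimensional random parking [11], [12]. For random accept–reject simulators it gives a conservation law and two-sided bounds.

- **General weights.** Theorem 4.3 gives dimension-free bounds from moments of the weights alone. These include the rate $1/m$ for bounded positive kernels with a logarithmic moment.

- **Optimal exponents.** Theorem 4.4 shows that the exponent $1-1/r$ under an $r$th moment cannot be improved, already for $d=1$.

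Section 2 fixes the notation, and Section 3 computes the mean drift. Section 4 states the theorems, Section 5 applies them to examples, and Section 6 lists open points. The proofs are in Appendices A–C.

## 2. Problem setting

We assume $0<\mathcal Z<\infty$ in (1.1). Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\varphi$, and set

$$
f=\frac{\pi}{\varphi},\qquad W(z,\xi)=\frac{\pi_0(z)}{\varphi(z)}\psi(z,\xi).
$$

Throughout, $\tau=1-t$. We write $\mathbb E_{x,t}$ for expectation under

$$
Z=x+\sqrt\tau\,G,\qquad G\sim\gamma,\qquad \xi\mid Z\sim p(\cdot\mid Z),\tag{2.1}
$$

and put $C(x,t)=\mathbb E_{x,t}[W(Z,\xi)]$. The *normalized weight* $\overline W$ is the variable $W(Z,\xi)/\mathcal Z$ under $\mathbb E_{0,0}$. It has mean one, and $\|\overline W\|_r$ denotes its $L^r$ norm.

We call the model *accept–reject* if $\pi_0=\varphi$, $\psi$ takes values in $\{0,1\}$, and $0<\mathcal Z<1$. Then $L(x)$ is the acceptance probability at $x$, and $\mathcal Z$ is the overall acceptance probability. A deterministic simulator gives $L=\mathbf 1_A$ for a Borel set $A$.

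We use $d_{\rm TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and write $W_2$ for the quadratic Wasserstein distance. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_r$ hides a constant depending only on $r$.

## 3. Likelihood-free SFS at a fixed sample size

### 3.1 The sampler

Let $\mathbb P_0$ be Wiener measure on paths over $[0,1]$, with coordinate process $X$ and filtration $(\mathcal F_t)$. The exact SFS process has law $\mathbb P_*=f(X_1)\mathbb P_0$, so that $X_1\sim\pi$ under $\mathbb P_*$.

For $0<t<1$, the ratio $e^{-\|z-x\|^2/(2\tau)}/\varphi(z)$ has Gaussian decay in $z$. Hence $C$ is finite, positive and smooth there, and it solves the backward heat equation. The process $C_t=C(X_t,t)$ is a continuous $\mathbb P_0$-martingale, and $C_t/\mathcal Z$ is the density of $\mathbb P_*$ on $\mathcal F_t$. By Girsanov's theorem,

$$
B_t^*=X_t-\int_0^tb(X_s,s)\,ds,\qquad b=\nabla\log C,
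$$

is a $\mathbb P_*$-Brownian motion on $[0,1)$.

The sampler of [1] draws $m$ independent pairs from (2.1), with weights $W_i=W(Z_i,\xi_i)$, and forms

$$
\widehat b_m(x,t)=\frac1{\sqrt\tau}\,\frac{\sum_{i=1}^mW_iG_i}{S},\qquad S=\sum_{i=1}^mW_i.\tag{3.1}
$$

We set $\widehat b_m=0$ when $S=0$. On a grid $0=t_0<\dots<t_K=T\le1$ with steps $\Delta t_k$, it iterates

$$
\widetilde X_{t_{k+1}}=\widetilde X_{t_k}+\Delta t_k\,\widehat b_m(\widetilde X_{t_k},t_k)+B_{t_{k+1}}-B_{t_k},\qquad\widetilde X_0=0,\tag{3.2}
$$

where $B$ is a Brownian motion and the pairs are drawn afresh at each step.

### 3.2 The mean drift

The candidate limit of (3.2) is

$$
dX_t^m=b_m(X_t^m,t)\,dt+dB_t,\qquad X_0^m=0,\qquad b_m(x,t)=\mathbb E\,\widehat b_m(x,t).\tag{3.3}
$$

We denote its path law by $\mathbb P_m$ and the law of $X_1^m$ by $\pi_m$.

For $u>0$, define $\phi_u(x,t)=\mathbb E_{x,t}[e^{-uW}]$ and $g_u(x,t)=\mathbb E_{x,t}[We^{-uW}]$. Differentiating the Gaussian density gives $\nabla g_u=\tau^{-1/2}\mathbb E_{x,t}[We^{-uW}G]$. The identity $1/S=\int_0^\infty e^{-uS}du$ and independence therefore yield

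$$
b_m=m\int_0^\infty\phi_u^{m-1}\nabla g_u\,du.\tag{3.4}
$$

In an accept–reject model, $\phi_u=1-C+Ce^{-u}$ and $g_u=Ce^{-u}$. The integral is then elementary:

$$
b_m=F_m'(C)\,\nabla C,\qquad F_m(u)=\int_0^u\frac{1-(1-v)^m}{v}\,dv=\sum_{j=1}^m\frac{1-(1-u)^j}{j}.\tag{3.5}
$$

Along (3.3), the local acceptance probability thus satisfies

$$
dC_t=\nabla C\cdot dB_t+F_m'(C_t)\,\|\nabla C\|^2\,dt.\tag{3.6}
$$

The geometry of the target enters (3.6) only through the clock $\int\|\nabla C\|^2dt$. This is why the model is exactly solvable.

## 4. Error and convergence analysis

### 4.1 The small-step limit

Write $\ell=\log(em)$. For $T<1$, let $\varepsilon_k=\Delta t_k/(1-t_{k+1})$ be the relative step sizes.

**Theorem 4.1.** *For every model (1.1) and every $m\ge1$, equation (3.3) has a unique strong solution on $[0,1]$.*

*(i) If $T<1$, then*

$$
d_{\rm TV}\big(\mathcal L(\widetilde X_T),\mathcal L(X_T^m)\big)\lesssim d\,\ell^2\Big(\sum_k\varepsilon_k^2\Big)^{1/2}.
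$$

*(ii) If $T=1$ and $\max_k\Delta t_k\to0$, then $W_2(\mathcal L(\widetilde X_1),\pi_m)\to0$.*

*(iii) If $\mathbb P_m\ll\mathbb P_0$, then $d_{\rm TV}(\mathcal L(\widetilde X_T),\pi_m)\to0$ along any grids with $T\uparrow1$ and $\sum_k\varepsilon_k^2\to0$.*

The proof is in Appendix A. It uses the Brownian increment to hide the noise of the estimator, an idea used for stochastic-gradient Langevin algorithms in [13].

### 4.2 The parking law for accept–reject weights

Define

$$
\Theta_m(u)=\frac{\int_0^ue^{-2F_m(v)}\,dv}{\int_0^1e^{-2F_m(v)}\,dv},\qquad0\le u\le1.
$$

This function is classical. Give each $i\in\mathbb Z$ an independent uniform time in $[0,1]$. At that time a car parks on the sites $i,\dots,i+m$ if all of them are vacant. The fraction of sites covered by time $u$ is $(m+1)\int_0^ue^{-2F_m}$ [12]. Thus $\Theta_m(u)$ is the proportion of the eventually parked cars that have arrived by time $u$. The proofs do not use this interpretation.

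**Theorem 4.2.** *Consider an accept–reject model, with any $d\ge1$ and $m\ge1$.*

*(i) Conservation law. We have $\mathbb P_m\ll\mathbb P_0$ and*

$$
\int\Theta_m(L(x))\,\pi_m(dx)=\Theta_m(\mathcal Z).\tag{4.1}
$$

*(ii) Deterministic simulator. If $L=\mathbf 1_A$, then*

$$
d_{\rm TV}(\pi_m,\pi)=\pi_m(A^c)=1-\Theta_m(\mathcal Z).\tag{4.2}
$$

*(iii) Random simulator. For every $L$,*

$$
\frac{\frac1{11}\gamma\{L\le\frac1{13m}\}-(1-\mathcal Z)^{m+1}}{m\mathcal Z}\ \le\ d_{\rm TV}(\pi_m,\pi)\ \le\ \frac{\int(1-L)^{m+1}\,d\gamma}{(m+1)\mathcal Z}.\tag{4.3}
$$

By Theorem 4.1(iii), formula (4.2) is the limiting error of the algorithm for every Borel set. On uniform grids with $T=1$, Theorem 4.1(ii) gives $\mathbb P(\widetilde X_1\in A)\to\Theta_m(\mathcal Z)$ whenever $\gamma(\partial A)=0$.

To describe large $m$, let

$$
\mathsf R(\lambda)=\int_0^\lambda\exp\Big(-2\int_0^v\frac{1-e^{-s}}s\,ds\Big)dv.
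$$

The number $c_{\rm R}=\mathsf R(\infty)=0.7475\ldots$ is Rényi's parking constant [11]. We write $\gamma_{\rm E}$ for Euler's constant.

**Corollary 4.1.** *In the setting of Theorem 4.2(ii), let $m\to\infty$. If $A$ and $d$ vary so that $m\mathcal Z\to\lambda\in[0,\infty]$, then*

$$
d_{\rm TV}(\pi_m,\pi)\longrightarrow1-\frac{\mathsf R(\lambda)}{c_{\rm R}}.
$$

*If $\mathcal Z$ is fixed, then*

$$
m\,d_{\rm TV}(\pi_m,\pi)\longrightarrow\frac{e^{-2\gamma_{\rm E}}}{c_{\rm R}}\,\frac{1-\mathcal Z}{\mathcal Z},\qquad\frac{e^{-2\gamma_{\rm E}}}{c_{\rm R}}\approx0.4217.
$$

Both results are proved in Appendix B. The conservation law holds because $\Theta_m$ is the scale function of (3.6). A convexity property of $e^{F_m}$ then shows that $\pi_m\le\pi$ on $A$, so the mass outside $A$ is the entire error.

*Remark 4.1.* One could instead give equal weights to the $m$ draws when all are rejected. This adds $-(1-C)^{m-1}\nabla C$ to (3.5) and turns $F_m$ into $F_{m-1}$. For $m\ge2$, the results then hold with $m-1$ in place of $m$.

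### 4.3 Dimension-free bounds for general weights

For general weights we compare whole paths. Let $D_m(T)$ be the total variation distance between $\mathbb P_m$ and $\mathbb P_*$ on $\mathcal F_T$, so that $d_{\rm TV}(\pi_m,\pi)\le D_m(1)$. Define

$$
\Gamma=\mathbb E\big[\log^2\overline W;\ \overline W>0\big],\qquad\Lambda=\log m+\log\Big(2+\min\Big\{\Gamma,\log\frac1{1-T}\Big\}\Big).
$$

Zero weights do not contribute to $\Gamma$.

**Theorem 4.3.** *Let $m\ge2$, and suppose that $T<1$ or $\Gamma<\infty$.*

*(i) With no further assumption, $D_m(T)\to0$ as $m\to\infty$.*

*(ii) For every $r\in(1,\infty]$,*

$$
D_m(T)\lesssim_r\|\overline W\|_r\Big(\frac\Lambda m\Big)^{1-1/r}.
$$

*(iii) If $\Gamma<\infty$, then $D_m(1)=O(1/m)$ in each of the following cases:*

- *(a) $\|\overline W\|_\infty<\infty$ and $\overline W>0$ almost surely;*
- *(b) $\|\overline W\|_r<\infty$ for some $r\in(2,\infty)$, and $f\ge f_->0$.*

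*The constant depends only on $(\Gamma,\|\overline W\|_\infty)$ in case (a), and only on $(\Gamma,r,\|\overline W\|_r,f_-)$ in case (b).*

A bound on the bias that is uniform over targets at a fixed state is of order $\tau^{-1/2}$, which is not square integrable in time. The proof in Appendix C avoids this by expressing $b_m-b$ through the integrands of bounded martingales, whose quadratic variations are controlled on all of $[0,1]$.

Case (b) contains the targets of [6] at temperature one. Indeed, if $\overline W=f(Z)$ with $f$ Lipschitz and $f\ge f_-$, then Gaussian concentration bounds $\|\overline W\|_3$ independently of $d$, and $\Gamma\lesssim1+\log^2f_-$. The Monte Carlo error is then $O(1/m)$ with no factor $d$ and no higher derivatives. The estimator in [6] differs from (3.1), and under the assumptions made there its dependence on the step size is better than ours.

On the grid $1-t_k=(1-T)^{k/K}$ with $T<1$, Theorems 4.1 and 4.3 combine to give

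$$
d_{\rm TV}\big(\mathcal L(\widetilde X_T),\pi\big)\lesssim_r\frac{d\,\ell^2\log\frac1{1-T}}{\sqrt K}+\|\overline W\|_r\Big(\frac\Lambda m\Big)^{1-1/r}+d_{\rm TV}(\pi^{(T)},\pi).\tag{4.4}
$$

Here $\pi^{(T)}$ is the law of $X_T$ under $\mathbb P_*$, and the last term vanishes as $T\uparrow1$ by Lemma A.2. Using Theorem 4.3(i) for the middle term shows that the sampler is consistent in total variation for *every* model (1.1), when $K\to\infty$, then $m\to\infty$, then $T\uparrow1$.

### 4.4 Optimality of the exponent

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. For every $r\in(1,\infty]$ and $m\ge2$, there is a model with $d=1$ and deterministic weights such that $\|\overline W\|_r\le2$, $\Gamma\le1$, and*

$$
d_{\rm TV}(\pi_m,\pi)\ge c_0\,m^{-(1-1/r)}.
$$

The construction, given in Appendix C.2, places posterior mass of order $m^{-(1-1/r)}$ in a region where only one draw in $m$ has positive weight. By the parking law, a fixed proportion of the trajectories that end in this region miss the support of $\pi$.

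## 5. Examples

All statements in this section are consequences of the theorems; no simulations are reported.

### 5.1 Comparison with a single round of sampling

For $L=\mathbf 1_A$, rejection sampling with $m$ draws in total has error at most $(1-\mathcal Z)^m$. To reach a small error $\delta$ for a rare set, it needs about $\log(1/\delta)/\mathcal Z$ draws. By Corollary 4.1, finely discretized SFS needs about $0.42/(\delta\mathcal Z)$ draws at each step. Small steps also cannot make up for a small sample size: since $\mathsf R(\lambda)\le\lambda$, the limiting probability of ending in $A$ is at most $1.34\lambda$.

For general weights, importance resampling draws $m$ pairs at $(x,t)=(0,0)$ and returns $Z_i$ with probability $W_i/S$. By Jensen's inequality, the selected pair has density at least $m\overline W/(\overline W+m-1)$ with respect to the law of one pair. The error is therefore at most

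$$
\mathbb E\Big[\frac{\overline W(\overline W-1)_+}{\overline W+m-1}\Big]\le\frac{\|\overline W\|_2^2}{m},
$$

in line with [9]. For the model of Theorem 4.4 with $r=2$, resampling from the first drift evaluation alone has error at most $4/m$. Completing the diffusion gives error at least $c_0/\sqrt m$.

### 5.2 The benchmarks of Ren, He and Ouyang

The Gaussian benchmark of [1] has $\pi_0=\varphi$, $\xi\mid x\sim\mathcal N(x,\sigma^2I_2)$ with $\sigma=1/2$, and $\psi=\exp(-\|\xi-y\|^2/(2\delta))$. The weights are bounded and positive, and $\Gamma<\infty$. Theorem 4.3(iii) gives $d_{\rm TV}(\pi_m,\pi)=O(1/m)$.

With the kernel $\psi=\mathbf 1\{\|\xi-y\|\le\delta\}$ instead, $L$ is positive and continuous, and $-\log L(x)\sim\|x\|^2/(2\sigma^2)$ at infinity. Hence $\gamma\{L\le s\}=s^{\sigma^2+o(1)}$ as $s\to0$. For every $\epsilon>0$ we also have $\int(1-L)^{m+1}d\gamma\le\gamma\{L\le m^{\epsilon-1}\}+e^{-m^\epsilon}$. The two sides of (4.3) therefore have the same exponent:

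$$
d_{\rm TV}(\pi_m,\pi)=m^{-1-\sigma^2+o(1)}=m^{-5/4+o(1)}.
$$

The queueing benchmark of [1] applies a Gaussian kernel to log-quantiles of interdeparture times. Each such time lies between the minimal service time and $20$ plus an interarrival time, and the logarithms of both bounds have all moments under the prior. So $\Gamma<\infty$ and the rate is again $O(1/m)$, although the simulator is not smooth.

Their random-intercept model is run with $T<1$, and its ideal weights have infinite variance. Theorem 4.3(i) gives consistency of the fresh-sample method for it as well.

## 6. Conclusion

With a fixed number of simulations per step, likelihood-free SFS converges to a diffusion whose error can be bounded from the law of the weights, in any dimension. For conditioning on a set, the error is exactly the tail of the parking law. Under an $r$th moment and a logarithmic moment, its worst-case exponent is $1-1/r$.

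We have not determined whether the logarithmic factor in Theorem 4.3(ii) is necessary. The analysis uses independent draws and does not cover quasi-Monte Carlo points. Finally, the agreement with random parking follows from comparing formulas, and we do not know a coupling that explains it.

## Appendix A. Proofs for the small-step limit

We first show that $b_m$ is regular for arbitrary weights. The argument represents weighted selection by a race of exponential clocks; see, for example, [14].

**Lemma A.1.** *For all $x$ and $t<1$,*

$$
\mathbb E\|\widehat b_m\|^4\lesssim\frac{(d\ell)^2}{\tau^2},\qquad\|\nabla_xb_m\|_{\rm op}\lesssim\frac{\ell^{3/2}}\tau,\qquad\|\partial_tb_m\|\lesssim\frac{\sqrt d\,\ell^{3/2}}{\tau^{3/2}}.
$$

*Proof.* The first bound follows from $\|\widehat b_m\|\le\tau^{-1/2}\max_i\|G_i\|$.

For unit vectors $v$ and $v'$, put $Y=\sqrt\tau\,v\cdot\widehat b_m$. Then $|Y|\le\max_i|v\cdot G_i|$, and this maximum has $L^2$ norm $\lesssim\sqrt\ell$. Differentiating the joint Gaussian density of $Z_1,\dots,Z_m$ gives

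$$
\begin{aligned}
\tau\,\partial_{v'}(v\cdot b_m)&=-(v\cdot v')\,\mathbb P(S>0)+\mathbb E\Big[Y\sum_jv'\cdot G_j\Big],\\
\tau^{3/2}\partial_\tau(v\cdot b_m)&=-\mathbb EY+\tfrac12\mathbb E\Big[Y\sum_j(\|G_j\|^2-d)\Big].
\end{aligned}
$$

It therefore suffices to prove $|\mathbb E[Y\sum_js(G_j)]|\lesssim\ell^{3/2}$ for $s(G)=v'\cdot G$ and for $s(G)=(\|G\|^2-d)/\sqrt d$. Both variables are centered and have exponential tails with absolute constants. Consequently, for any event $E$,

$$
\big\|\max_j|s(G_j)|\big\|_2\lesssim\ell,\qquad|\mathbb E[s(G)\mathbf 1_E]|\lesssim\mathbb P(E)\log\frac e{\mathbb P(E)}.\tag{A.1}
$$

Take independent standard exponential variables $E_i$, and set $U_i=E_i/W_i\in(0,\infty]$ and $U=\min_iU_i$. On $\{U<\infty\}=\{S>0\}$, the minimizing index $I$ equals $i$ with conditional probability $W_i/S$, given the pairs. Given $(I,G_I,U)$, the other draws are independent and conditioned on $U_j>U$. Hence

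$$
\mathbb E\Big[Y\sum_js(G_j)\Big]=\mathbb E\Big[\mathbf 1_{\{U<\infty\}}\,(v\cdot G_I)\big\{s(G_I)+(m-1)\bar s(U)\big\}\Big],\tag{A.2}
$$

where $\bar s(u)=\mathbb E[s(G_1)\mid U_1>u]$.

Note that $\mathbb P(U_1>u)=\phi_u$, and put $y=-\log\phi_u$. Apply (A.1) to $\{U_1\le u\}$ if $y\le1$, using that $s$ is centered, and to $\{U_1>u\}$ if $y>1$. In both cases,

$$
|\bar s(u)|\lesssim y\big(1+\log_+(1/y)\big).
$$

Since $\mathbb P(U>u)=\phi_u^m$, the variable $\zeta=-m\log\phi_U$ has density at most $e^{-\zeta}$ on $\{U<\infty\}$. On this event $m|\bar s(U)|\lesssim\zeta(\ell+\log_+(1/\zeta))$, which has $L^2$ norm $\lesssim\ell$. The Cauchy–Schwarz inequality in (A.2) finishes the proof. ∎

**Lemma A.2.** *If $\mathbb P\ll\mathbb P_0$, then the law of $X_T$ under $\mathbb P$ converges in total variation to that of $X_1$ as $T\uparrow1$.*

*Proof.* Replace $d\mathbb P/d\mathbb P_0$ by its conditional expectation given $\mathcal F_s$. By martingale convergence, this changes the path law by $o(1)$ in total variation as $s\uparrow1$. Under the modified law, the marginal at $T>s$ is a fixed measure convolved with $\mathcal N(0,(T-s)I_d)$. This is continuous in total variation at $T=1$. ∎

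*Proof of Theorem 4.1.* By Lemma A.1, $b_m$ is bounded and Lipschitz on $\mathbb R^d\times[0,T]$ for each $T<1$, and $\sup_x\|b_m(x,t)\|$ is integrable over $[0,1]$. This gives existence and uniqueness.

(i) We may assume that all $\varepsilon_k\le1$. Fix a step starting from $x$ at time $t_k$, and write $\widehat b=\widehat b_m(x,t_k)$ and $\tau'=1-t_{k+1}$. Interpolate the step as $x+Y_s$, where $Y_s=s\widehat b+B_{t_k+s}-B_{t_k}$.

Let $\beta_s$ and $\Sigma_s$ be the conditional mean and covariance of $\widehat b$ given $(Y_u)_{u\le s}$. The innovation theorem and the filtering equation [15, Chapters 7–8] give a Brownian motion $\bar B$ in the filtration of $Y$ with

$$
dY_s=\beta_s\,ds+d\bar B_s,\qquad d\beta_s=\Sigma_s\,d\bar B_s,\qquad\beta_0=b_m(x,t_k).
$$

Since $\mathbb E\|\Sigma_s\|_F^2\le\mathbb E(\operatorname{tr}\Sigma_s)^2\le\mathbb E\|\widehat b\|^4$, we have

$$
\mathbb E\|\beta_s-\beta_0\|^2\lesssim s(d\ell)^2/\tau'^2.
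$$

For $s\le\Delta t_k\le\tau'$, we also have $\mathbb E\|Y_s\|^2\lesssim sd\ell$. Lemma A.1 then gives

$$
\mathbb E\|b_m(x+Y_s,t_k+s)-\beta_0\|^2\lesssim sd\ell^4/\tau'^2.
$$

By Girsanov's theorem, the relative entropy of the Euler step with respect to the corresponding step of (3.3) is at most

$$
\frac12\int_0^{\Delta t_k}\mathbb E\|\beta_s-b_m(x+Y_s,t_k+s)\|^2ds\lesssim d^2\ell^4\varepsilon_k^2,
$$

uniformly in $x$. The chain rule for relative entropy and Pinsker's inequality give (i).

(ii) Let $h$ be the mesh, and let $t_j$ be the last grid point with $t_j\le1-\sqrt h$. Then

$$
\sum_{k<j}\varepsilon_k^2\le4h\int_0^{t_j}(1-t)^{-2}dt\le4\sqrt h.
$$

By (i), $\widetilde X_{t_j}$ and $X^m_{t_j}$ can be coupled to agree with probability tending to one. Their fourth moments are bounded by Lemma A.1, so their $W_2$ distance tends to zero. The same lemma shows that each process moves by $O(\sqrt{d\ell}\,h^{1/4})$ in $L^2$ after time $t_j$.

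(iii) Combine (i) with Lemma A.2. ∎

## Appendix B. Proofs for accept–reject weights

Put $\Psi(u)=\exp\{F_m(u)-F_m(1)\}$. This function is increasing, with $\Psi(1)=1$ and $\Psi(0)=e^{-H_m}\ge1/(em)$, where $H_m=\sum_{j\le m}1/j$.

**Lemma B.1.** *On $[0,1]$, we have $F_m''+(F_m')^2\ge0$, the ratio $u/\Psi(u)$ is nondecreasing, and*

$$
0\le\Psi(u)-u\le\frac{(1-u)^{m+1}}{m+1}.\tag{B.1}
$$

*Proof.* Differentiating (3.5) gives, for $u>0$,

$$
F_m''+(F_m')^2=\frac{(1-u)^{m-1}}u\sum_{j=1}^m\{1-(1-u)^j\}\ge0.
$$

Next, $(u/\Psi)'=(1-uF_m')/\Psi=(1-u)^m/\Psi\ge0$. Integrating over $[u,1]$ yields

$$
\Psi(u)-u=\int_u^1(1-v)^m\frac{\Psi(u)}{\Psi(v)}\,dv,
$$

and (B.1) follows because $\Psi$ is increasing. ∎

*Proof of Theorem 4.2.* (i) Under $\mathbb P_0$, the process $C_t=\mathbb E_0[L(X_1)\mid\mathcal F_t]$ is a martingale in $[0,1]$. It starts at $\mathcal Z$ and converges to $L(X_1)$. For $T<1$, Girsanov's theorem, (3.5) and Itô's formula give

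$$
\begin{aligned}
\frac{d\mathbb P_m}{d\mathbb P_0}\Big|_{\mathcal F_T}
&=\exp\Big(\int_0^TF_m'(C_t)\,dC_t-\frac12\int_0^TF_m'(C_t)^2\,d\langle C\rangle_t\Big)\\
&=\frac{\Psi(C_T)}{\Psi(\mathcal Z)}\exp\Big(-\frac12\int_0^T\{F_m''+(F_m')^2\}(C_t)\,d\langle C\rangle_t\Big)
\le\frac{\Psi(C_T)}{\mathcal Z},
\end{aligned}
$$

where the inequality uses Lemma B.1. These densities are uniformly bounded. Letting $T\uparrow1$ shows that $\mathbb P_m\ll\mathbb P_0$ and that

$$
\pi_m(dx)\le\frac{\Psi(L(x))}{\mathcal Z}\,\gamma(dx).\tag{B.2}
$$

In particular, $C_t\to L(X_1)$ also holds $\mathbb P_m$-almost surely. Since $\Theta_m''=-2F_m'\Theta_m'$, equation (3.6) makes $\Theta_m(C_t)$ a bounded $\mathbb P_m$-martingale. Equating its initial and terminal expectations gives (4.1).

(ii) Since $\Psi(1)=1$, (B.2) gives $\pi_m\le\pi$ on $A$. As $\pi(A^c)=0$, it follows that $d_{\rm TV}(\pi_m,\pi)=\pi_m(A^c)$. Identity (4.1) reads $\pi_m(A)=\Theta_m(\mathcal Z)$.

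(iii) By (B.2), $d_{\rm TV}(\pi_m,\pi)\le\mathcal Z^{-1}\int(\Psi(L)-L)\,d\gamma$. The upper bound follows from (B.1).

For the lower bound, define

$$
\kappa^{-1}=\int_0^1\Psi^{-2},\qquad\Delta(u)=1-u-u\int_u^1\Psi^{-2},
$$

so that $u(1-\Theta_m(u))=\kappa(1-u-\Delta(u))$. We test both measures against $1-\Theta_m(L)$, which takes values in $[0,1]$. Using (4.1), $\pi=L\gamma/\mathcal Z$ and $\int L\,d\gamma=\mathcal Z$, we obtain

$$
d_{\rm TV}(\pi_m,\pi)\ge\frac\kappa{\mathcal Z}\Big(\int\Delta(L)\,d\gamma-\Delta(\mathcal Z)\Big).\tag{B.3}
$$

The inequality $\Psi(u)\ge\max\{u,1/(em)\}$ gives $\Delta\ge0$ and $\kappa^{-1}\le2em$. Hence $\Delta(u)\ge1-(1+2e)mu\ge1/2$ for $u\le1/(13m)$. The monotonicity of $u/\Psi(u)$ and (B.1) also give

$$
\Delta(u)\le(1-u)\Big(1-\frac{u^2}{\Psi(u)^2}\Big)\le\frac{2(\Psi(u)-u)}{\Psi(u)}\le2e(1-u)^{m+1}.
$$

Substituting these bounds in (B.3) and using $4e<11$ proves the lower bound whenever it is positive. Otherwise it is trivial. ∎

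*Proof of Corollary 4.1.* For $0\le v\le m$,

$$
F_m(v/m)=\int_0^v\frac{1-(1-s/m)^m}s\,ds\ge\int_0^v\frac{1-e^{-s}}s\,ds,
$$

and the left side converges to the right side for fixed $v$. The right side is $\log v+O(1)$ for large $v$. Dominated convergence gives $m\int_0^{\mathcal Z}e^{-2F_m}\to\mathsf R(\lambda)$ and $m\int_0^1e^{-2F_m}\to c_{\rm R}$, which proves the first limit.

For fixed $\mathcal Z$, (B.1) gives

$$
m^2\int_{\mathcal Z}^1e^{-2F_m}=m^2e^{-2H_m}\int_{\mathcal Z}^1\Psi^{-2}\longrightarrow e^{-2\gamma_{\rm E}}\Big(\frac1{\mathcal Z}-1\Big),
$$

and the second limit follows. ∎

## Appendix C. Proofs for general weights

### C.1 Proof of Theorem 4.3

Rescaling $W$ does not change the sampler, so we take $\mathcal Z=1$. Extend $\mathbb P_0$ by drawing $\xi\sim p(\cdot\mid X_1)$, write $W=W(X_1,\xi)$, and extend $\mathbb P_*$ as $W\,\mathbb P_0$. Then $W$ has the law of $\overline W$ under $\mathbb P_0$, and $C_t=\mathbb E_0[W\mid\mathcal F_t]$. Define

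$$
\varrho(y)=\mathbb P_*(C_t\le y\text{ for some }t<1),\qquad\omega_q(u)=\|\min\{1,uW\}\|_{L^q(\mathbb P_*)}.
$$

For $y<1$, optional stopping gives

$$
\varrho(y)=y\,\mathbb P_0(C_t\le y\text{ for some }t<1).\tag{C.1}
$$

In particular, $\varrho(y)\le\min\{1,y\}$ for all $y>0$. All parts of the theorem follow from one estimate.

**Lemma C.1.** *Let $q\in(1,\infty]$, $c\in(0,1)$ and $a>0$ satisfy $mc\ge20\Lambda a$. With $c_j=2^jc$,*

$$
D_m(T)\lesssim_q\varrho(c)+\mathbb E_0(W-a)_++\frac1m+\sum_{j\ge0:\ c_j\le2a}\varrho(2c_j)^{1-1/q}\,\omega_q\Big(\frac1{mc_j}\Big).\tag{C.2}
$$

*Proof.* Since $D_m(1)=\lim_{T\uparrow1}D_m(T)$ and $\Lambda$ is nondecreasing in $T$, we may assume $T<1$. Functions of $(x,t)$ are evaluated at $(X_t,t)$ below.

*Step 1: localization.* The process $N_t=\mathbb E_0[(W-a)_+\mid\mathcal F_t]/C_t$ is a nonnegative $\mathbb P_*$-martingale with mean $\mathbb E_0(W-a)_+$. Let

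$$
\sigma=T\wedge\inf\{t:\ C_t\le c\text{ or }N_t\ge1/2\}.
$$

The maximal inequality gives $\mathbb P_*(\sigma<T)\le\varrho(c)+2\mathbb E_0(W-a)_+$.

On $\mathcal F_T$, the density of $\mathbb P_m$ with respect to $\mathbb P_*$ is the stochastic exponential of $M=\int(b_m-b)\cdot dB^*$. Splitting any event according to whether $\sigma=T$, we find

$$
D_m(T)\le\mathbb P_*(\sigma<T)+\mathbb E_*\big(1-e^{M_\sigma-\langle M\rangle_\sigma/2}\big)_+.
$$

The last integrand is at most $|M_\sigma|+\langle M\rangle_\sigma^{1/2}$. The Burkholder–Davis–Gundy (BDG) inequality therefore gives

$$
D_m(T)\lesssim\varrho(c)+\mathbb E_0(W-a)_++\mathbb E_*\Big(\int_0^\sigma\|b_m-b\|^2dt\Big)^{1/2}.\tag{C.3}
$$

For $t<\sigma$, we have $\mathbb E_0[W\wedge a\mid\mathcal F_t]\ge C_t/2$. Hence $c<C_t\le2a\le2m$. For $u\le1/a$, we have $1-e^{-uW}\ge u(W\wedge a)/2$, so $\phi_u\le1-uC_t/4$. As $m\ge2$, it follows that

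$$
\phi_u^{m-1}\le e^{-muC_t/8}\quad(u\le1/a),\qquad\phi_{1/a}^{m-1}\le e^{-5\Lambda/2}.\tag{C.4}
$$

*Step 2: decomposition of the bias.* Put $n_u=g_u/C$. Along the path, $n_u=\mathbb E_*[e^{-uW}\mid\mathcal F_t]$, so $dn_u=\nabla n_u\cdot dB^*$. We have $\nabla g_u=g_ub+C\nabla n_u$ and $g_u=-\partial_u\phi_u$. Using these identities in (3.4) for $u\le1/a$ gives

$$
b_m-b=\underbrace{-\phi_{1/a}^m\,b}_{J_1}+\underbrace{m\int_{1/a}^\infty\phi_u^{m-1}\nabla g_u\,du}_{J_2}+\underbrace{mC\int_0^{1/a}\phi_u^{m-1}\nabla n_u\,du}_{J_3}.
$$

*Step 3: the terms $J_1$ and $J_2$.* By (C.4) and Itô's formula for $C\log C$,

$$
\mathbb E_*\int_0^\sigma\|J_1\|^2dt\le e^{-5\Lambda}\,\mathbb E_0\int_0^\sigma\frac{\|\nabla C\|^2}C\,dt=2e^{-5\Lambda}\,\mathbb E_0[C_\sigma\log C_\sigma]\le2e^{-5\Lambda}\log(2m)\lesssim m^{-2}.
$$

Since $\phi_u$ decreases in $u$, we have $\|J_2\|\le me^{-5\Lambda/2}V_t$ for $t<\sigma$, where

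$$
V_t=\sup_{\|v\|=1}\int_0^\infty|v\cdot\nabla g_u|\,du.
$$

We bound $V_t$ in two ways. First, the formula for $\nabla g_u$ in Section 3.2 and $\int_0^\infty We^{-uW}du\le1$ give $V_t\le\tau^{-1/2}$. Second, the Cauchy–Schwarz inequality gives

$$
V_t^2\lesssim\int_0^\infty u(1+\log^2u)\|\nabla g_u\|^2du.
$$

The process $g_u$ is the $\mathbb P_0$-martingale closed by $We^{-uW}$. By the Itô isometry and the substitution $s=uW$,

$$
\mathbb E_0\int_0^1V_t^2\,dt\lesssim\mathbb E_0\int_0^\infty u(1+\log^2u)W^2e^{-2uW}du\lesssim1+\Gamma.
$$

Before time $\sigma$, changing from $\mathbb P_*$ to $\mathbb P_0$ costs a factor $C_t\le2m$. The two bounds thus give

$$
\mathbb E_*\int_0^\sigma\|J_2\|^2dt\lesssim m^3e^{-5\Lambda}\Big(1+\min\Big\{\Gamma,\log\frac1{1-T}\Big\}\Big)\le m^{-2}.
$$

So $J_1$ and $J_2$ contribute $O(1/m)$ to (C.3).

*Step 4: the term $J_3$.* Split $[0,\sigma)$ into the sets $I_j=\{t<\sigma:c_j\le C_t<2c_j\}$. Only indices $j\ge0$ with $c_j\le2a$ occur. Let $\sigma_j=T\wedge\inf\{t:C_t\le2c_j\}$. Then $I_j\subset[\sigma_j,T]$ and $\mathbb P_*(\sigma_j<T)\le\varrho(2c_j)$. By (C.4) and Minkowski's inequality,

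$$
\Big(\int_{I_j}\|J_3\|^2dt\Big)^{1/2}\le\int_0^\infty2mc_je^{-muc_j/8}\Big(\int_{\sigma_j}^T\|\nabla n_u\|^2dt\Big)^{1/2}du.
$$

The martingale $1-n_u$ is closed by $1-e^{-uW}$, which lies between $0$ and $\min\{1,uW\}$. Therefore

$$
\mathbb E_*\Big(\int_{\sigma_j}^T\|\nabla n_u\|^2dt\Big)^{1/2}\lesssim_q\varrho(2c_j)^{1-1/q}\,\omega_q(u).
$$

For $q<\infty$, this follows from Hölder's inequality on $\{\sigma_j<T\}$ and the BDG and Doob inequalities in $L^q$. For $q=\infty$, it follows from the Itô isometry conditionally on $\mathcal F_{\sigma_j}$.

Finally, $\omega_q(u)\le\max\{1,muc_j\}\,\omega_q(1/(mc_j))$. Integrating in $u$ and summing over $j$ gives the last term of (C.2). ∎

*Proof of Theorem 4.3.* (i) Fix $c$ and $a$, and take $q=2$. The condition of Lemma C.1 holds for large $m$. The sum in (C.2) has a fixed number of terms, and each tends to zero by dominated convergence. Hence $\limsup_mD_m(T)\lesssim c+\mathbb E_0(W-a)_+$. Now let $c\to0$ and $a\to\infty$.

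(ii) Write $\mu=\|\overline W\|_r$, assumed finite, and choose

$$
a=\mu\Big(\frac m{20\Lambda}\Big)^{1/r},\qquad c=\frac{20\Lambda a}m=\mu\Big(\frac{20\Lambda}m\Big)^{1-1/r}.\tag{C.5}
$$

We must show $D_m(T)\lesssim_rc$, so we may assume $c<1$. Both $\varrho(c)$ and $1/m$ are at most $c$.

Suppose first that $r<\infty$. Then $\mathbb E_0(W-a)_+\le\mu^ra^{1-r}=c$. Choose $q$ with $\max\{1,r-1\}<q<r$. We have $\omega_q(u)^q\le\mathbb E_*(uW)^{r-1}=\mu^ru^{r-1}$ and $1/(mc_j)\le2^{-j}/a$. The $j$th term of (C.2) is therefore at most

$$
(2^jc)^{1-1/q}\big(c\,2^{-j(r-1)}\big)^{1/q}=c\,2^{-j(r-q)/q},
$$

and these terms sum to $O_r(c)$.

If $r=\infty$, then $a=\mu$ and $(W-a)_+=0$. Take $q=\infty$. Since $\omega_\infty(u)\le\mu u$, each term of the sum is at most $2\mu/m$. There are $O(\log m)$ terms, so the sum is $O(c)$.

(iii) It suffices to treat $m$ large in terms of the listed parameters.

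In case (a), Jensen's inequality gives $\log(1/C_t)\le\mathbb E_0[\,|\log W|\mid\mathcal F_t]$. By (C.1) and the maximal inequality, $\varrho(y)\le\Gamma y/\log^2y$ for $y<1$. Use (C.5) with $r=q=\infty$. Then $c=O(\log m/m)$, so $\varrho(c)=O(1/m)$. The sum in (C.2) is at most

$$
\frac\mu m\sum_{j\ge0}\frac{\varrho(2c_j)}{c_j}\lesssim\frac{\mu(1+\Gamma)}m,
$$

where we use the logarithmic bound when $2c_j\le1/2$ and $\varrho\le1$ otherwise.

In case (b), $C_t\ge f_-$. Take $c=f_-/2$, $a=mc/(20\Lambda)$ and $q=r-1$. Then $\varrho(c)=0$, and $\mathbb E_0(W-a)_+\le\mu^ra^{1-r}=o(1/m)$ because $r>2$. Since $\omega_q(u)\le\mu^{r/(r-1)}u$, the sum is at most $2\mu^{r/(r-1)}/(mc)$. ∎

### C.2 Proof of Theorem 4.4

Each number $1-\Theta_m(1/m)$ with $m\ge2$ is positive, and these numbers have a positive limit by Corollary 4.1. Hence their infimum $c_1$ is positive.

Fix $m$ and $r$. Put $w=m^{1/r}$ and $A_n=\{x\in\mathbb R:\ nx\bmod1<1/m\}$. Take $\pi_0=\varphi$ and

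$$
W(x)=w\,\mathbf 1_{A_n}(x)\quad(x<0),\qquad W(x)=1\quad(x\ge0).
$$

As $n\to\infty$, we have $\mathcal Z\to\frac12(1+w/m)\in(\frac12,1]$ and $\|W\|_{L^r(\gamma)}\to1$. Also,

$$
\limsup_n\Gamma\le\frac{\log^22}2+\frac{\log^2(2m)}{2m}<1.
$$

Since $\gamma((-\infty,-1])>0.15$, all large $n$ satisfy

$$
\|\overline W\|_r\le2,\qquad\Gamma\le1,\qquad\pi((-\infty,-1])\ge0.15\,w/m.\tag{C.6}
$$

We compare (3.3) on $[1-\epsilon,1]$ with the diffusion $X^\circ$ associated with the weight $\mathbf 1_{A_n}$ on the whole line. Denote its drift by $b_m^\circ$. Below, $o(1)$ tends to zero as $\epsilon\to0$, uniformly in $n$ and in the starting point.

By Lemma A.1, either diffusion stays within $1/3$ of its position at time $1-\epsilon$, except with probability $o(1)$. For $x\le-1/3$, the two drift estimators agree unless some $Z_i$ is nonnegative, an event of probability at most $me^{-1/(18\tau)}$. By the Cauchy–Schwarz inequality,

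$$
|b_m(x,t)-b_m^\circ(x,t)|^2\lesssim m\ell\,\tau^{-1}e^{-1/(18\tau)},\qquad x\le-1/3.
$$

The integral of this bound over $\tau\le\epsilon$ is $o(1)$. Apply Girsanov's theorem and Pinsker's inequality to the processes stopped at $-1/3$. It follows that the two diffusions, started from any $x\le-2/3$ at time $1-\epsilon$, have path laws within $o(1)$ in total variation.

The proof of Theorem 4.2(i), started from $(x,1-\epsilon)$, gives

$$
\mathbb P(X_1^\circ\notin A_n)=1-\Theta_m\big(\mathbb P(x+\sqrt\epsilon\,G\in A_n)\big).
$$

For fixed $\epsilon$, the argument of $\Theta_m$ tends to $1/m$ as $n\to\infty$, uniformly in $x$. Choose $n=n(\epsilon)$ so large that (C.6) holds and this probability is at least $c_1-\epsilon$.

Let $\delta=d_{\rm TV}(\pi_m,\pi)$. The set $(-\infty,0)\setminus A_n$ has posterior mass zero, so the Markov property gives

$$
\begin{aligned}
\delta\ge\pi_m\big((-\infty,0)\setminus A_n\big)
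&\ge c_1\,\mathbb P(X^m_{1-\epsilon}\le-2/3)-o(1)\\
&\ge c_1\,\pi_m((-\infty,-1])-o(1)\\
&\ge c_1\,(0.15\,w/m-\delta)-o(1).
\end{aligned}
$$

Since $c_1\le1$, taking $\epsilon$ small yields $\delta\ge c_1w/(14m)$. The theorem follows with $c_0=c_1/14$. ∎
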